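\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Hn}{\mathcal{H}_1}

\title{\LARGE\bf A Short Stability Proof for Neuron Growth\\
Output-Feedback Control with Sign-Corrected Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An axon lengthens as tubulin is delivered from the soma to its tip. For a
linearized moving-boundary PDE-ODE model of this process, Demir, Koga, and
Krstic designed a backstepping observer and an output-feedback law. They stated
two results in the spatial $\Hn$-norm: the observer converges exponentially if
the axon length and the growth speed are bounded, and the closed loop is locally
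exponentially stable. We derive both estimates, for all strong solutions, from
one integration-by-parts identity and one energy inequality, each used twice.
The observer kernel is given in closed form. No successive approximation of
kernels and no inverse kernel equations are needed, and the bound on the growth
speed need not be small. We correct three signs in the published gain formulas.
A correction is unavoidable, because with the formulas as printed the observer
estimate has a counterexample.
\end{abstract}

\section{INTRODUCTION}

The recovery of an injured neuron depends on the regrowth of its axon. The
building material is tubulin, which is produced in the soma, carried along the
axon, and assembled into microtubules in the growth cone. Continuum descriptions
of this process are given in \cite{mclean,diehl}. In the model of \cite{diehl},
a parabolic PDE evolves on an interval whose length is a state of an ODE.

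Backstepping provides controllers and observers for parabolic PDEs
\cite{sk04,sk05}, for PDE-ODE systems \cite{susto,tang}, and for the Stefan
problem \cite{stefan}. Demir, Koga, and Krstic applied it to axon growth, by
state feedback in \cite{dkk21} and by output feedback in \cite{dkk22}. Later
work treats input delay \cite{delay} and event-triggered actuation
\cite{event,periodic}. There is also a journal treatment \cite{journal}, which
we have not been able to consult. Our comparisons and equation numbers refer to
the arXiv texts of \cite{dkk21,dkk22}.

The argument in \cite{dkk22} treats two observer kernel PDEs by successive
approximation and uses two further kernels to invert the control transformation.
Its observer estimate involves seven Young parameters and requires a small
growth speed \cite[Lemma~1]{dkk22}, although the theorem allows any bound on the
speed. The closed loop then needs a second Lyapunov calculation, for which the
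reader is referred to the method and lemmas of \cite{dkk21}.

This paper gives a self-contained proof of both theorems of \cite{dkk22}, with
the three sign corrections listed in Section~\ref{sec:signs} and with no added
restriction on the parameters. Two observations make it short.
\begin{itemize}
\item We subtract the boundary value from the estimation error \emph{before}
transforming it. The growth speed then disappears from the observer's target
PDE, and this PDE has the same form as the controller's. One energy inequality
serves both.
\item An exponential factor turns the Robin condition at the soma into a Neumann
condition. The squared flux at the moving end is then exactly an interior
integral, and completing one square absorbs it at any bounded speed.
\end{itemize}
The designs and the control transformation are due to \cite{dkk21,dkk22}, and
our kernel formula is built from the Bessel kernel of \cite{sk04}. Exponential
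weights, weighted sums of Lyapunov functions along a cascade, and subtraction of
boundary values are classical devices. The last one is applied to a nonlinear
remainder of the axon model in \cite{event}.

Section~\ref{sec:model} recalls the model. Sections~\ref{sec:obs}
and~\ref{sec:control} prove the observer and output-feedback theorems.
Section~\ref{sec:signs}, which is not needed for the proofs, explains the
corrections, and Section~\ref{sec:end} concludes.

\section{MODELING OF AXON GROWTH}\label{sec:model}

Let $l(t)$ be the axon length and $l_{\rm s}>0$ its setpoint. Let $u(x,t)$ and
$z_1(t)$ be the deviations from equilibrium of the tubulin concentration in the
axon and in the cone. Put $z_2=l-l_{\rm s}$ and $X=[z_1\ \ z_2]^\top$. We omit
the argument $t$, so that $f(l)$ means $f(l(t),t)$, and we write
\[
\cL f=f_t-Df_{xx}+af_x+gf .
\]
The plant in \cite{dkk22} is the linearized reference error system
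\begin{align}
&\cL u=0\quad(0<x<l),\label{plant1}\\
&u_x(0)=U,\qquad u(l)=H^\top X,\\
&\dot X=AX+Bu_x(l),\label{plant3}
\end{align}
with input $U$ and
\[
A=\begin{bmatrix}\tilde a&0\\ r_{\rm g}&0\end{bmatrix},\quad
B=\begin{bmatrix}-\beta\\0\end{bmatrix},\quad
H=\begin{bmatrix}1\\ h\end{bmatrix}.
\]
The constants $D,a,g,r_{\rm g},\beta$ are positive. The constants $\tilde a$ and
$h$ may be any real numbers. In the biological model,
$h=-(a-gl_{\rm c})c_\infty/D$ for positive cone parameters
$l_{\rm c},c_\infty$. The system remains nonlinear through its domain, since
$\dot l=r_{\rm g}z_1$.

Call $f$ \emph{regular} on $[0,T)$, where $0<T\le\infty$, if $f,f_x,f_{xx},f_t$
are square integrable on $\{0<x<l(t),\ 0<t<\tau\}$ for every $\tau<T$. By a
\emph{solution} we mean a strong solution: $l>0$, the PDE states are regular,
the ODE states are locally absolutely continuous, and the equations hold almost
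everywhere. As in \cite{dkk22}, the theorems are estimates on solutions and do
not assert their existence.

We write $\|\cdot\|$ for the norm of $L^2(0,l)$ and
$\|f\|_{\Hn}^2=\|f\|^2+\|f_x\|^2$. The notation $F\lesssim G$ means $F\le cG$,
where $c>0$ depends only on the plant constants, the gains, and the bounds
$\bar l,\bar v$ below. We write $F\asymp G$ if $F\lesssim G\lesssim F$.

\section{STATE ESTIMATION DESIGN}\label{sec:obs}

The observer result uses the two hypotheses of \cite{dkk22}.

\begin{assumption}\label{a1}
For some $\bar l>0$, $0<l(t)\le\bar l$ on $[0,T)$.
\end{assumption}
\begin{assumption}\label{a2}
For some $\bar v>0$, $|\dot l(t)|\le\bar v$ on $[0,T)$.
\end{assumption}

For a kernel $k(x,y)$, define
\[
\cM k=D(k_{yy}-k_{xx})+a(k_x+k_y).
\]

\begin{theorem}\label{t1}
For the plant \eqref{plant1}--\eqref{plant3}, with measurements $u_x(l)$ and
$CX$, $C=[0\ \ 1]$, take the observer
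\begin{align}
&\cL\hat u=p_1(x,l)\big(u_x(l)-\hat u_x(l)\big),\label{obs1}\\
&\hat u_x(0)=U,\qquad \hat u(l)=H^\top\hat X,\\
&\dot{\hat X}=A\hat X+Bu_x(l)+LC(X-\hat X).\label{obs3}
\end{align}
Here $A-LC$ is Hurwitz, $p_1(x,l)=-DP(x,l)$, and $P$ is a $C^2$ solution on
$0\le x\le y$ of
\begin{equation}\label{kernel}
\begin{gathered}
\cM P=\lambda P,\\
P(x,x)=\frac{\lambda x}{2D}+\gamma_1,\qquad P_x(0,y)=0,
\end{gathered}
\end{equation}
with $\lambda>0$ and $\gamma_1\ge0$. Such a $P$ exists. For all
$\bar l,\bar v>0$ there are $M,\kappa>0$ such that, for any input $U$, every
solution obeying Assumptions~\ref{a1} and~\ref{a2} satisfies
\[
\tilde\Phi(t)\le M\tilde\Phi(0)e^{-\kappa t},\qquad 0\le t<T,
\]
where $\tilde\Phi=\|u-\hat u\|_{\Hn}+|X-\hat X|$.
\end{theorem}

The range $\gamma_1\ge0$ contains the range $\gamma_1\ge D/a$ of \cite{dkk22}.
The next three subsections give the proof, with both assumptions in force.

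\subsection{Backstepping transformation}

Let $(\cI_kf)(x)=\int_x^{l}k(x,y)f(y)\,dy$.

\begin{lemma}\label{volterra}
Let $k$ be $C^2$ on $0\le x\le y\le\bar l$. Then $I+\cI_k$ is invertible on
$L^2(0,l)$, with
\[
\|f+\cI_kf\|\asymp\|f\|,\qquad \|f+\cI_kf\|_{\Hn}\asymp\|f\|_{\Hn}.
\]
For regular $f$, and with $k_0(x)=k(x,x)$,
\begin{align}
\cL\cI_kf={}&\cI_k\cL f+2Dk_0'f+\cI_{\cM k}f+Dk(x,l)f_x(l)\notag\\
&+\big[(\dot l-a)k(x,l)-Dk_y(x,l)\big]f(l).\label{identity}
\end{align}
\end{lemma}

\begin{proof}
The operator $\cI_k^n$ has norm at most $(\bar l\max|k|)^n/(n-1)!$, so the
Neumann series inverts $I+\cI_k$ uniformly in $l$. The formula
\begin{equation}\label{dx}
(\cI_kf)_x=-k_0f+\cI_{k_x}f
\end{equation}
gives $\|\cI_kf\|_{\Hn}\lesssim\|f\|$. Hence the $L^2$ equivalence implies the
$\Hn$ equivalence. Differentiation and integration by parts give
\begin{align*}
(\cI_kf)_t-\cI_kf_t&=\dot l\,k(x,l)f(l),\\
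(\cI_kf)_x-\cI_kf_x&=\cI_{k_x+k_y}f-k(x,l)f(l),\\
(\cI_kf)_{xx}-\cI_kf_{xx}&=\cI_{k_{xx}-k_{yy}}f-2k_0'f\\
&\quad-k(x,l)f_x(l)+k_y(x,l)f(l).
\end{align*}
Adding these with weights $1,a,-D$ proves \eqref{identity}.
\end{proof}

The errors $\tilde u=u-\hat u$ and $\tilde X=X-\hat X$ satisfy
\begin{gather*}
\cL\tilde u=DP(x,l)\tilde u_x(l),\qquad \dot{\tilde X}=(A-LC)\tilde X,\\
\tilde u_x(0)=0,\qquad \tilde u(l)=H^\top\tilde X .
\end{gather*}
Define $\tilde w$ by
\begin{equation}\label{wtilde}
\tilde w+\cI_P\tilde w=\tilde u-H^\top\tilde X .
\end{equation}
This function is regular. Indeed, the right side vanishes at $x=l$, so its
extension by zero to $[0,\bar l]$ has a locally square integrable time
derivative. On zero extensions, $I+\cI_P$ acts as a time-independent invertible
operator on $L^2(0,\bar l)$, so $\tilde w$ has such a derivative too. The two
space derivatives come from \eqref{wtilde} and \eqref{dx}.

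Evaluating \eqref{wtilde} at $x=l$, and its $x$-derivative at both ends, gives
\begin{equation}\label{bctilde}
\tilde w(l)=0,\quad \tilde w_x(0)=\gamma_1\tilde w(0),\quad
\tilde w_x(l)=\tilde u_x(l).
\end{equation}
Now apply $\cL$ to \eqref{wtilde} and use \eqref{identity} and \eqref{kernel}.
The term $DP(x,l)\tilde u_x(l)$ occurs on both sides and cancels, leaving
\begin{equation}\label{targettilde}
(I+\cI_P)(\cL\tilde w+\lambda\tilde w)=-H^\top(A-LC+gI)\tilde X .
\end{equation}
By Lemma~\ref{volterra} and $\|1\|_{\Hn}^2\le\bar l$, we obtain
\begin{equation}\label{ftilde}
\|\cL\tilde w+\lambda\tilde w\|\lesssim|\tilde X|,\qquad
\|\tilde w\|_{\Hn}+|\tilde X|\asymp\tilde\Phi .
\end{equation}

\subsection{Kernel PDE solution in closed form}

Put $b=a/(2D)$ and define the entire functions
\begin{gather*}
S=\sum_{n\ge0}\frac1{(n!)^2}\Big(\frac{\lambda(y^2-x^2)}{4D}\Big)^n,\qquad
R=-e^{b(x-y)}S_x,\\
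\rho(x,y)=1+\int_x^yR(s,y)\,ds .
\end{gather*}
We claim that \eqref{kernel} is solved by
\begin{equation}\label{closed}
P=\rho_y+\gamma_1\rho .
\end{equation}
Termwise differentiation gives $D(S_{yy}-S_{xx})=\lambda S$, $R(0,y)=0$, and
$R(x,x)=\lambda x/(2D)$. The factorization
\[
\cM=D(\partial_x+\partial_y)(\partial_y-\partial_x+2b)
\]
then gives $\cM R=\lambda R$. Since $\rho_x=-R$, the function
$\cM\rho-\lambda\rho$ does not depend on $x$. On the diagonal, $\rho=1$ and
$\rho_y=-\rho_x=\lambda x/(2D)$, so there
\[
\cM\rho=D\frac{d}{dx}\Big(\frac{\lambda x}{D}+2b\Big)=\lambda\rho .
\]
Thus $\cM\rho=\lambda\rho$ everywhere, and $\cM P=\lambda P$ because $\cM$ has
constant coefficients. The diagonal values of $\rho$ and $\rho_y$ give the
required $P(x,x)$. Finally, $\rho_x(0,y)=0$ gives $P_x(0,y)=0$.

\subsection{Stability analysis of the estimation error}

The following lemma is the only PDE energy estimate needed for either theorem.

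\begin{lemma}\label{energy}
Let $\gamma,\sigma\ge0$. There is a quadratic functional
$V\asymp\|w\|_{\Hn}^2$ such that, along every regular $w$ with
$w_x(0)=\gamma w(0)$ and $w(l)=0$, $V$ is locally absolutely continuous and
\[
\dot V+\|w\|_{\Hn}^2+w_x(l)^2\lesssim\|\cL w+\sigma w\|^2 .
\]
The constants may depend on $\gamma$ and $\sigma$.
\end{lemma}

\begin{proof}
Put $f=\cL w+\sigma w$. Since $w(l)=0$, we have $\|w\|\le\bar l\|w_x\|$. The
weight $m=e^{a(\bar l-x)/D}\ge1$ satisfies $m(Dw_{xx}-aw_x)=D(mw_x)_x$, so
\begin{align*}
\frac12\frac d{dt}\int_0^l mw^2={}&-\int_0^l m\big(Dw_x^2+(g+\sigma)w^2\big)\\
&-D\gamma m(0)w(0)^2+\int_0^l mwf .
\end{align*}
Young's inequality yields
\begin{equation}\label{low}
\frac d{dt}\int_0^l mw^2+D\|w_x\|^2\lesssim\|f\|^2 .
\end{equation}

Next let $\eta=e^{\gamma(\bar l-x)}w$, so that $\eta_x(0)=\eta(l)=0$. The
function $q=\eta_t-D\eta_{xx}$ equals
\[
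e^{\gamma(\bar l-x)}\big(f+(2D\gamma-a)w_x-(D\gamma^2+g+\sigma)w\big),
\]
and hence $\|q\|\lesssim\|f\|+\|w_x\|$. Integrating by parts and using
$\eta_t(l)=-\dot l\eta_x(l)$, we find
\begin{equation}\label{chain}
\frac d{dt}\|\eta_x\|^2=-2\int_0^l\eta_{xx}\eta_t-\dot l\,\eta_x(l)^2 .
\end{equation}
To justify this for regular $\eta$, do the calculation for the partial sums of
its expansion in $\cos((n+\frac12)\pi x/l(t))$. They obey the same boundary
conditions and converge in the norms that define regularity, so
\eqref{chain} passes to the limit.

The Neumann condition gives $\eta_x(l)^2=2\int_0^l\eta_x\eta_{xx}$. Therefore
\begin{align}
&\frac d{dt}\|\eta_x\|^2+\eta_x(l)^2\notag\\
&\quad=-2D\|\eta_{xx}\|^2+2\int_0^l\eta_{xx}\big((1-\dot l)\eta_x-q\big)\notag\\
&\quad\le\frac1{2D}\big\|(1-\dot l)\eta_x-q\big\|^2
\lesssim\|w_x\|^2+\|f\|^2 .\label{high}
\end{align}
Also $\eta_x(l)^2\ge w_x(l)^2$. Adding a large fixed multiple $N_0$ of
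\eqref{low} to \eqref{high} proves the inequality for
$V=\|\eta_x\|^2+N_0\int_0^lmw^2$. Since
$\eta_x=e^{\gamma(\bar l-x)}(w_x-\gamma w)$, we have $V\asymp\|w\|_{\Hn}^2$.
\end{proof}

We also use the finite-dimensional analogue. If $F$ is Hurwitz, let $\Pi>0$
solve $F^\top\Pi+\Pi F=-2I$. For any absolutely continuous $Y$, Young's
inequality gives
\begin{equation}\label{ode}
\frac d{dt}\,Y^\top\Pi Y+|Y|^2\lesssim|\dot Y-FY|^2 .
\end{equation}

Apply \eqref{ode} to $\tilde X$, and apply Lemma~\ref{energy} to $\tilde w$ with
$(\gamma,\sigma)=(\gamma_1,\lambda)$. By \eqref{bctilde} and \eqref{ftilde}, we
obtain $V_1\asymp|\tilde X|^2$ and $V_2\asymp\|\tilde w\|_{\Hn}^2$ with
\begin{align}
\dot V_1+|\tilde X|^2&\le0,\label{V1}\\
\dot V_2+\|\tilde w\|_{\Hn}^2+\tilde u_x(l)^2&\lesssim|\tilde X|^2 .\label{V2}
\end{align}
For large $N$, the function $\tilde V=NV_1+V_2\asymp\tilde\Phi^2$ satisfies
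\[
\dot{\tilde V}\le-|\tilde X|^2-\|\tilde w\|_{\Hn}^2\le-2\kappa\tilde V
\]
for some $\kappa>0$. Integration proves Theorem~\ref{t1}.\hfill$\square$

\section{OBSERVER-BASED OUTPUT-FEEDBACK CONTROL}\label{sec:control}

Let $K=[k_1\ \ k_2]^\top$ with $k_1>\tilde a/\beta$ and $k_2>0$. The matrix
$A+BK^\top$ has trace $\tilde a-\beta k_1<0$ and determinant
$\beta r_{\rm g}k_2>0$, so it is Hurwitz. Define
\begin{align}
\phi(x)^\top&=\begin{bmatrix}H^\top&K^\top-\frac1DH^\top BH^\top\end{bmatrix}
e^{N_1x}\begin{bmatrix}I\\0\end{bmatrix},\label{phi}\\
N_1&=\begin{bmatrix}0&\frac1D\big(gI+A+\frac aDBH^\top\big)\\[2pt]
I&\frac1D\big(aI-BH^\top\big)\end{bmatrix}.\label{N1}
\end{align}

\begin{theorem}\label{t2}
With $K$ and $\phi$ as above, let $\gamma_2\ge0$ and
$\psi(y)=\phi'(-y)-\gamma_2\phi(-y)$. Connect the plant
\eqref{plant1}--\eqref{plant3} and the observer of Theorem~\ref{t1} through
\begin{align}
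U={}&\Big(\gamma_2-\frac\beta D\Big)\hat u(0)+\psi(l)^\top\hat X\notag\\
&-\frac1D\int_0^l\psi(y)^\top B\,\hat u(y)\,dy .\label{U}
\end{align}
Put $\Phi=\|u\|_{\Hn}^2+|X|^2+\|\hat u\|_{\Hn}^2+|\hat X|^2$. There are
$\bar M,\zeta,\kappa>0$ such that every solution with $\Phi(0)<\bar M$ satisfies
\begin{equation}\label{main}
\Phi(t)\le\zeta\Phi(0)e^{-\kappa t},\qquad 0\le t<T .
\end{equation}
\end{theorem}

Assumptions~\ref{a1} and~\ref{a2} are not hypotheses of this theorem. The range
$\gamma_2\ge0$ contains the range $\gamma_2\ge a/D$ of \cite{dkk22}.

\subsection{Backstepping transformation}

Since $H^\top B=-\beta$, formulas \eqref{phi} and \eqref{N1} say that
$\phi(0)=H$, $\phi'(0)=K+\frac\beta DH$, and
\begin{align}
D\phi''^\top={}&\phi'^\top(aI-BH^\top)\notag\\
&+\phi^\top\Big(gI+A+\frac aDBH^\top\Big).\label{phiode}
\end{align}
Following \cite{dkk21,dkk22}, put $k(x,y)=-\frac1D\phi(x-y)^\top B$ and
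\begin{equation}\label{what}
\hat w=\hat u-\cI_k\hat u-\phi(x-l)^\top\hat X .
\end{equation}
This function is regular. As $k(x,x)=\beta/D$, formula \eqref{dx} gives
\[
\hat w_x=\hat u_x+\frac\beta D\hat u-\cI_{k_x}\hat u-\phi'(x-l)^\top\hat X .
\]
Evaluation at the two ends yields
\begin{equation}\label{bchat}
\begin{gathered}
\hat w(l)=0,\qquad \hat w_x(l)=\hat u_x(l)-K^\top\hat X,\\
\hat w_x(0)=\gamma_2\hat w(0),
\end{gathered}
\end{equation}
where the last equation is a restatement of \eqref{U}. With
$\delta=B\tilde u_x(l)+LC\tilde X$, equation \eqref{obs3} becomes
\begin{align}
\dot{\hat X}&=A\hat X+B\hat u_x(l)+\delta\notag\\
&=(A+BK^\top)\hat X+B\hat w_x(l)+\delta .\label{Xhat}
\end{align}

We now apply $\cL$ to the three terms of \eqref{what}. The kernel $k$ depends
only on $x-y$, so $\cM k=0$ and $k_0'=0$ in \eqref{identity}. Write
$p=p_1(\cdot,l)$, and evaluate $\phi$ and its derivatives at $x-l$. Then
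\begin{align*}
\cL\hat u={}&p\,\tilde u_x(l),\\
\cL\cI_k\hat u={}&(\cI_kp)\tilde u_x(l)-\phi^\top B\hat u_x(l)\\
&-\Big(\phi'+\frac{\dot l-a}D\phi\Big)^{\!\top}BH^\top\hat X,\\
\cL(\phi^\top\hat X)={}&\phi^\top\big(A\hat X+B\hat u_x(l)+\delta\big)\\
&+\big(-D\phi''+(a-\dot l)\phi'+g\phi\big)^\top\hat X .
\end{align*}
Subtract the last two equations from the first. The terms in $\hat u_x(l)$
cancel, and \eqref{phiode} removes the terms in $\hat X$ that do not contain
$\dot l$. What remains is
\begin{align}
\cL\hat w={}&(p-\cI_kp)\tilde u_x(l)-\phi^\top\delta\notag\\
&+\dot l\,\Big(\phi'^\top+\frac1D\phi^\top BH^\top\Big)\hat X .\label{targethat}
\end{align}

\subsection{Stability analysis}

Fix $\bar l=2l_{\rm s}$ and $\bar v=1$, and first work on an interval $[0,\tau)$
where Assumptions~\ref{a1} and~\ref{a2} hold with these values. Apply
Lemma~\ref{energy} to $\hat w$ with $(\gamma,\sigma)=(\gamma_2,0)$, and apply
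\eqref{ode} to $\hat X$. By \eqref{bchat}--\eqref{targethat}, we obtain
$V_3\asymp\|\hat w\|_{\Hn}^2$ and $V_4\asymp|\hat X|^2$ with
\begin{align}
&\dot V_3+\|\hat w\|_{\Hn}^2+\hat w_x(l)^2\notag\\
&\qquad\qquad\lesssim|\tilde X|^2+\tilde u_x(l)^2+\dot l^2|\hat X|^2,\label{V3}\\
&\dot V_4+|\hat X|^2\lesssim|\tilde X|^2+\tilde u_x(l)^2+\hat w_x(l)^2 .\label{V4}
\end{align}
Apart from $\dot l^2|\hat X|^2$, each term on the right of \eqref{V1},
\eqref{V2}, \eqref{V3}, \eqref{V4} appears on the left of an earlier inequality
in this list. Let $c_0$ be a common constant for these inequalities, take
$N=3c_0+1$, and set
\begin{align*}
W&=N^3V_1+N^2V_2+NV_3+V_4,\\
\Psi&=|\tilde X|^2+\|\tilde w\|_{\Hn}^2+\|\hat w\|_{\Hn}^2+|\hat X|^2 .
\end{align*}
Summing the four inequalities with these weights gives
\begin{equation}\label{W}
\dot W+\Psi\le Nc_0\dot l^2|\hat X|^2\le Nc_0r_{\rm g}^2|X|^2\Psi .
\end{equation}
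Lemma~\ref{volterra}, applied to \eqref{what}, gives
$\|\hat w\|_{\Hn}+|\hat X|\asymp\|\hat u\|_{\Hn}+|\hat X|$. Together with
\eqref{ftilde}, this shows that $W\asymp\Psi\asymp\Phi$.

Choose $r>0$ such that
\[
r\le l_{\rm s}/2,\qquad r_{\rm g}r\le1,\qquad Nc_0r_{\rm g}^2r^2\le\tfrac12 .
\]
On any interval $[0,\tau)$ where $|X|<r$, both assumptions hold and \eqref{W}
gives $\dot W\le-\Psi/2$. Hence \eqref{main} holds on that interval, with
constants $\zeta\ge1$ and $\kappa>0$ independent of the solution and of $\tau$.

Take $\bar M=r^2/\zeta$ and suppose $\Phi(0)<\bar M$, so that $|X(0)|<r$. If
$|X|$ first reached $r$ at a time $\tau<T$, then \eqref{main} and the continuity
of $X$ would give $r^2=|X(\tau)|^2\le\zeta\Phi(0)<r^2$. Thus $|X|<r$ on $[0,T)$,
and Theorem~\ref{t2} follows.\hfill$\square$

\section{SIGNS OF THE GAINS}\label{sec:signs}

Our gains differ from those printed in \cite{dkk22} in three signs.
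\begin{enumerate}
\item We use $p_1=-DP$ in place of $p_1=DP$. This is the choice that produces
the error equation \cite[(28)]{dkk22}.
\item Equation \eqref{kernel} has $+aP_y$ where \cite[(23)]{dkk22} has $-aP_y$.
The printed sign leaves the extra term $2a\cI_{P_y}\tilde w$ on the left of
\eqref{targettilde}.
\item The last block of \eqref{N1} has $-BH^\top$ where \cite[(81)]{dkk22} has
$+BH^\top$. The printed sign leaves the extra term $2\phi'^\top BH^\top\hat X$
on the right of \eqref{targethat}.
\end{enumerate}
Neither extra term occurs in the target systems of \cite{dkk22}, so these are
the signs that its design calls for. In \eqref{U} we have also restored a pair
of parentheses, in agreement with \cite[(44)]{dkk21}.

\subsection{Divergence of the printed observer}

Take $D=a=\gamma_1=l_{\rm s}=1$ and $\lambda=2$. The printed gain is $p_1=P$,
where $P(x,x)=x+1$, $P_x(0,y)=0$, and
\[
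P_{yy}-P_{xx}+P_x-P_y=2P .
\]
The function $Z=e^{y-x}P$ satisfies $Z_{yy}-3Z_y=(e^{y-x}P_x)_x$. Integration in
$x$ shows that $j(y)=\int_0^yZ(x,y)\,dx$ solves
\[
j''-3j'=-2y,\qquad j(0)=0,\quad j'(0)=1 .
\]
Thus $j'(y)=(6y+2+7e^{3y})/9$, and $j(1)>1$.

For $\nu\ge0$, let $\theta_\nu$ be the unique solution of
\[
\theta''-\theta'-\nu\theta=P(x,1),\qquad \theta'(0)=\theta(1)=0 .
\]
The number $\theta_\nu'(1)$ is continuous in $\nu$, and
$\theta_0'(1)=j(1)>1$. Testing the equation with $e^{-x}\theta_\nu$ gives
$\|\theta_\nu\|=O(\nu^{-1})$ and $\|\theta_\nu'\|=O(\nu^{-1/2})$ as
$\nu\to\infty$. The equation then bounds $\|\theta_\nu''\|$, so
$\theta_\nu'(1)^2\le2\|\theta_\nu'\|\|\theta_\nu''\|\to0$. Hence
$\theta_\nu'(1)=1$ for some $\nu>0$, which does not depend on $g$.

Choose $0<g<\nu$ and keep the plant at rest, with $u=0$, $X=0$, and $U=0$. Both
assumptions hold, and
\[
\hat X=0,\qquad \hat u(x,t)=e^{(\nu-g)t}\theta_\nu(x)
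\]
solves the printed observer equations. The error grows exponentially, so
Theorem~1 of \cite{dkk22} is false when read literally.

\subsection{A stationary mode of the printed controller}

Use the printed $N_1$, with $h<0$ and $k_1>\max\{0,\tilde a/\beta\}$. Linearize
the closed loop at the setpoint, which fixes $l=l_{\rm s}$, and set the
estimation error to zero. For $\hat X=[0\ \ 1]^\top$, let $\hat w$ be the
time-independent solution of
\begin{gather*}
\cL\hat w=2h\,\phi'(x-l_{\rm s})^\top B,\\
\hat w_x(0)=\gamma_2\hat w(0),\qquad \hat w(l_{\rm s})=0 .
\end{gather*}
Since $\phi'(0)^\top B=-\beta(k_1+\beta/D)$, integration gives
\[
\hat w_x(l_{\rm s})=\frac{2h\beta}D\Big(k_1+\frac\beta D\Big)l_{\rm s}
+O(l_{\rm s}^2)
\]
as $l_{\rm s}\to0$, uniformly for $k_2\in[0,1]$. For small $l_{\rm s}$, the
quantity $k_2+\hat w_x(l_{\rm s})$ is therefore negative at $k_2=0$ and positive
at $k_2=1$. It vanishes at some $k_2\in(0,1)$, and for this admissible gain
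\eqref{Xhat} gives $\dot{\hat X}=0$. The linearized loop thus has a nonzero
equilibrium and is not exponentially stable.

\section{CONCLUSIONS}\label{sec:end}

With three signs corrected, the observer and output-feedback estimates of
\cite{dkk22} follow from the identity \eqref{identity} and Lemma~\ref{energy}.
In the variables $\tilde X,\tilde w,\hat w,\hat X$, the estimates form a cascade
with a single feedback term, $\dot l^2|\hat X|^2$, which is absorbed near the
setpoint. The observer estimate does not contain this term, and it holds for any
bounds on the axon length and growth speed. Existence of solutions and the model
before linearization are outside the theorems of \cite{dkk22} and are not
treated here.

\end{document}
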